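# THE BIAS OF METRIC TRIMMING IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Kim (1992) found numerically that the metrically trimmed mean can be less biased than the median about which it trims, and proposed a multivariate version. We determine how far this advantage extends to $\mathbb R^p$ when the uncontaminated distribution is symmetric and convex unimodal and all of the contamination is trimmed away. Trimming by a norm never increases the asymptotic bias of the median if and only if the norm is Euclidean. For $p\ge3$, the largest factor by which a norm can multiply the bias, measured in that norm, lies between $p/2$ and $(p+5)/2$. The worst factor is of exact order $p$ for the maximum norm and of exact order $\sqrt p$ for Kim's affine equivariant estimator.

*Key words and phrases.* Asymptotic bias, convex unimodality, Gaussian mixtures, generalized median, metrically trimmed mean, reweighting.

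## 1. Introduction

Consider the model $F=(1-\varepsilon)G+\varepsilon H$ on $\mathbb R^p$, in which $G$ is symmetric about the point to be estimated and $H$ is arbitrary. A metrically trimmed mean starts from a median, discards the proportion $\alpha$ of the data farthest from it, and averages the rest. In the univariate examples of Kim (1992), Table 1, this reduces the bias of the median whenever $\alpha\ge\varepsilon$. Kim also defined an affine equivariant version based on volumes of simplexes and left its properties open. We ask which metrics preserve the reduction of bias, and how badly the others can fail.

Metric trimming goes back to Bickel (1965). Arcones (1995) proved asymptotic normality for multivariate trimmed means. Lopuhaä and Rousseeuw (1991) showed that reweighting by robust Mahalanobis distances preserves the breakdown point, and Lopuhaä (1999) found how the initial estimator enters the limit distribution at elliptical models. The closest inequality known to us is univariate and Bayesian. Chambers and Healy (2012) showed that the posterior mean lies between the prior mean and the signal when the prior and the error are symmetric and unimodal. We know of no earlier bounds of this kind that compare metrics in higher dimensions.

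Throughout, $G$ is symmetric and convex unimodal, and we treat the case in which no contamination survives the trimming. As in Kim (1992), asymptotic bias means the value of the functional at $F$ when $G$ is centered at $0$.

In Section 2 we define two amplification factors $\Lambda\le A$. The factor $A$ is the worst ratio of the bias after trimming to the bias before, measured in the trimming norm. The factor $\Lambda$ counts only cases where the two biases point in the same direction, so a lower bound on it applies however bias is measured.

In Section 3 we show that both factors equal $1$ for Euclidean norms and exceed $1$ for all others. We also show that elliptical models cannot reveal this distinction. In Section 4 the worst norm is considered. In Section 5 we prove a bound of order $\sqrt p$ for norms that embed in $L_1$. In Section 6 we show that Kim's estimator obeys this bound and attains its order. Table 1 collects the results.

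TABLE 1. *Amplification of the bias for $p\ge3$; $c$ is an absolute constant*

| Metric | Lower bound | Upper bound on $A$ |
|---|---|---|
| Euclidean or Mahalanobis | $\Lambda=1$ | $1$ |
| Any other norm | $\Lambda>1$ | $(p+5)/2$ |
| $\ell_1$ norm; Kim's simplex volumes | $\Lambda>\max(1,\sqrt{p/8})$ | $c\sqrt p$ |
| Maximum norm | $\Lambda>(p+8)/16$ | $(p+5)/2$ |
| Worst norm | $A\ge p/2$ | $(p+5)/2$ |

## 2. Definition of the amplification factors

A *body* will mean a compact convex set that is symmetric about $0$ and has interior points. Let $\mathcal U$ be the class of mixtures of uniform distributions on bodies; see Dharmadhikari and Joag-Dev (1988) for this notion of unimodality. The class contains all even densities with convex level sets. For $p=1$ it consists of the symmetric unimodal densities.

Let $\|\cdot\|$ be a norm with unit ball $K$ and dual norm $\|\cdot\|_*$. We call it *Euclidean* if $K$ is an ellipsoid. We write $|\cdot|$ for the standard norm, $e_1,\dots,e_p$ for the standard basis and $\mathbf 1$ for their sum.

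Given a median $\xi=\xi(F)$, the metrically trimmed mean is

$$
T(F)=\frac1{1-\alpha}\int_{\xi+rK}x\,dF(x),\qquad\text{where }F(\xi+rK)=1-\alpha. \tag{2.1}
$$

The norm may depend on $F$. The contamination is *rejected* if $H(\xi+rK)=0$. In that case, after $r$ is absorbed into the norm, $T(F)=m_G(\xi)$, where

$$
m_G(t)=E_G(X\mid X\in t+K).
$$

Define

$$
A(K)=\sup\frac{\|m_G(t)\|}{\|t\|},\qquad \Lambda(K)=\sup\{\lambda:\ m_G(t)=\lambda t\},
$$

the suprema being over $G\in\mathcal U$ and $t\ne0$ with $G(t+K)>0$. A uniform distribution on a large body has $m_G(t)=t$, so $1\le\Lambda\le A$. Without rejection, (2.1) still gives

$$
\|T(F)\|\le A(K)\|\xi\|+r\varepsilon H(\xi+rK)/(1-\alpha).
$$

For $G\in\mathcal U$, the point $m_G(t)$ is an average of centroids of sets $C\cap(t+K)$ with $C$ a body. Upper bounds therefore need only be proved for uniform $G$.

All our examples will be obtained at arbitrarily small $t$. The next lemma turns them into contamination models with prescribed $\varepsilon$ and $\alpha$.

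**LEMMA 2.1.** *Let $p\ge2$, $0<\varepsilon<\alpha<1$, $0<\eta\le\varepsilon/2$ and $G_0\in\mathcal U$. For every sufficiently small $t$ there is a compactly supported $G\in\mathcal U$ such that:*

(a) *$(1-\varepsilon)G(t+K)=1-\alpha$, and $G$ has positive density on $t+2K$;*

(b) *$m_G(t)=(1-\gamma)m_{G_0}(t)+\gamma t$ for some $0\le\gamma\le\eta$;*

(c) *$|G(x_j\le t_j)-1/2|\le\eta$ for all $j$, and $\big|E_G\{(X-t)/|X-t|\}\big|\le\eta$.*

*If $G_0$ and $K$ are invariant under permutations of the coordinates, so is $G$. Moreover, $H$ can be chosen so that the coordinatewise median of $F$ is $t$, the contamination is rejected and $T(F)=m_G(t)$. The same is true for the spatial median.*

PROOF. Put $\beta=(1-\alpha)/(1-\varepsilon)<1$. Let $G_1$ be $G_0$ conditioned on $(1+b)K$, with $b>0$ so small that $G_1(K)>\beta$. Let $W$ be uniform on a centered ball that contains $3K$ and is so large that $W(K)\le\eta\beta$.

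For small $t$ we have $G_1(t+K)>\beta$, $m_{G_1}(t)=m_{G_0}(t)$ and $m_W(t)=t$. Both $G_1$ and $W$ satisfy (c), by symmetry and continuity. The mixture $G$ of $G_1$ and $W$ with $G(t+K)=\beta$ then satisfies (a)–(c).

For the coordinatewise median, let the $j$th coordinate under $H$ take the values $t_j\pm R$. By (c), their probabilities can be chosen so that $F(x_j\le t_j)=1/2$. For the spatial median, let $H$ be carried by $t\pm Rv$, where the unit vector $v$ is parallel to the expectation in (c). The two probabilities can be chosen so that $E_F\{(X-t)/|X-t|\}=0$. In each case the median is unique by (a), and $H(t+2K)=0$ for large $R$. □

We will use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave.

## 3. Euclidean and non-Euclidean metrics

We first show that Kim's observation holds in every dimension if either the metric or the distribution is elliptical.

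**PROPOSITION 3.1.** *Let $\|\cdot\|_0$ be a Euclidean norm, $G\in\mathcal U$ and $G(t+K)>0$. Suppose that $K$ is a ball of $\|\cdot\|_0$, or that $G$ is a mixture of uniform distributions on centered balls of $\|\cdot\|_0$. Then*

$$
\|m_G(t)\|_0^2+\|t-m_G(t)\|_0^2\le\|t\|_0^2. \tag{3.1}
$$

*In particular, $A(K)=\Lambda(K)=1$ for every ellipsoid $K$.*

PROOF. We may take $\|\cdot\|_0=|\cdot|$. Inequality (3.1) says that $m=m_G(t)$ lies in the ball with diameter $[0,t]$, or equivalently that $m\cdot(t-m)\ge0$. This ball is convex, so we may take $G$ uniform on a body $C$.

Suppose that $K$ is a ball, of radius $1$ without loss of generality. Let $v=\operatorname{vol}(C\cap(t+K))$ and

$$
\varphi(z)=\int_C(1-|x-z|^2)_+\,dx.
$$

This function is even and log-concave, and $\nabla\varphi(t)=2v(m-t)$. We use the minorization familiar from the mean shift algorithm [Fashing and Tomasi (2005)]:

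$$
\varphi(z)\ge\int_{C\cap(t+K)}(1-|x-z|^2)\,dx=\varphi(t)+v\big(|t-m|^2-|z-m|^2\big).
$$

Taking $z=2m-t$ and using evenness gives $\varphi(t-2m)\ge\varphi(t)$. Log-concavity now implies $\nabla\varphi(t)\cdot(-2m)\ge0$, which is $m\cdot(t-m)\ge0$.

If instead $C$ is a ball, note that $x\mapsto t-x$ maps $C\cap(t+K)$ onto $K\cap(t+C)$. The first case applies to $t-m$, and (3.1) is symmetric in $m$ and $t-m$. □

**PROPOSITION 3.2.** *If $K$ is not an ellipsoid, then $\Lambda(K)>1$. More precisely, there is a $G$ with a smooth, even, log-concave density such that every sufficiently small sphere about $0$ contains a point $t$ with $m_G(t)=\lambda t$ and $\lambda>1$.*

PROOF. Let $Z$ be uniform on $K$, in coordinates for which $EZZ^{\mathsf T}=I$. The first step is related to the characterization of spherical laws by Eaton (1986). If every function $q_k(a)=E(a\cdot Z)^{2k}$ were constant on the unit sphere, the characteristic function of $Z$ would be radial and $K$ would be a ball. Hence there are $k$ and $a$ such that $a$ and $b=\nabla q_k(a)$ are linearly independent.

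Choose a unit vector $v$ with $(a\cdot v)(b\cdot v)<0$. For $0<\eta<1$, put

$$
P=I-(1-\eta)vv^{\mathsf T},\qquad V(x)=(a\cdot x)^{2k}+\tfrac12x^{\mathsf T}Px.
$$

Then $V$ is even and convex, and $E\{Z\nabla V(Z)^{\mathsf T}\}=P+ba^{\mathsf T}$. The determinant of this matrix is $\eta(1+a^{\mathsf T}P^{-1}b)$, which tends to $(a\cdot v)(b\cdot v)$ as $\eta\to0$. Fix $\eta$ so that it is negative.

Let $G$ have density proportional to $e^{-\delta V}$. Then

$$
\Phi(t):=t-m_G(t)=-\frac{E\{Ze^{-\delta V(t+Z)}\}}{Ee^{-\delta V(t+Z)}}.
$$

We have $\Phi(0)=0$, and $\Phi'(0)/\delta\to P+ba^{\mathsf T}$ as $\delta\to0$. Fix $\delta>0$ with $\det\Phi'(0)<0$.

On every small sphere, $\Phi$ does not vanish and $\Phi/|\Phi|$ has degree $-1$. The linear homotopy from $\Phi$ to the identity must therefore vanish at some point $t$ of that sphere. There $\Phi(t)=-\kappa t$ with $\kappa>0$, and so $m_G(t)=(1+\kappa)t$. □

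REMARK. Smooth weights, which Kim suggested as an alternative to trimming, lead to the same dichotomy. Replace the indicator of $K$ by $w(\|x\|)$, where $w\ge0$ is bounded, nonincreasing, positive near $0$ and compactly supported. Proposition 3.1 persists because this weight is a mixture of indicators of multiples of $K$. The proof of Proposition 3.2 applies with $Z$ having density proportional to $w(\|x\|)$.

## 4. The largest amplification

Trimming by the maximum norm discards an observation as soon as one coordinate is far from its median. This common rule is within a constant factor of the worst possible.

**PROPOSITION 4.1.** *Let $p\ge3$.*

(i) *Every norm has $A(K)\le(p+5)/2$.*

(ii) *The norm $\max\big(|x_p|,\ |x_{p-1}|+\max_{j\le p-2}|x_j|\big)$ has $A(K)\ge p/2$.*

(iii) *The maximum norm has $\Lambda(K)>(p+8)/16$.*

PROOF. (i) Let $m$ be the centroid of $M=C\cap(t+K)$ and put $\tau=\|t\|$. If $\tau>2/(p+3)$, then $\|m\|\le1+\tau<(p+5)\tau/2$.

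Otherwise, put $k=(p-1)/2\ge1$ and $\mu=(k+1)\tau$, so that $\mu\le1-\tau$. We show that $u\cdot m\le\mu$ whenever $\|u\|_*=1$. With $M_0=C\cap K$ we have $(1-\tau)M_0\subset M\subset(1+\tau)M_0$. If $Y=u\cdot X$ with $X$ uniform on $M_0$, it follows that

$$
\frac{\int_M(u\cdot x-\mu)\,dx}{\operatorname{vol}M_0}
\le(1+\tau)^pE\big((1+\tau)Y-\mu\big)_+-(1-\tau)^pE\big(\mu-(1-\tau)Y\big)_+. \tag{4.1}
$$

The law of $Y$ is symmetric and unimodal on $[-1,1]$, so it is a mixture of uniform laws on intervals $[-a,a]$ with $a\le1$. For such a law the right side of (4.1) is $a\Psi(\mu/a)$, where $\Psi(\mu)$ is its value at $a=1$. Since $\Psi$ is decreasing, it suffices to check that

$$
4\Psi(\mu)=(1+\tau)^{2k}(1-k\tau)^2-(1-\tau)^{2k}(1+k\tau)^2\le0.
$$

This is the inequality $k\operatorname{artanh}\tau\le\operatorname{artanh}k\tau$, which holds by convexity.

(ii) For small $\delta>0$, let $G$ be uniform on

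$$
C=\{|x_j|\le1\ (j\le p-2),\ \ |x_{p-1}-\delta x_p|\le\delta^2,\ \ |x_p|\le2\}.
$$

Let $t=\tau(e_{p-1}+e_p)$ with $\tau>0$ small, so that $\|t\|=\tau$. Put $s=x_p-\tau$ and $\zeta=x_{p-1}-\delta x_p$. Given $X\in t+K$, the density of $(s,\zeta)$ on $[-1,1]\times[-\delta^2,\delta^2]$ is proportional to

$$
\big(1-|\delta s+\zeta-(1-\delta)\tau|\big)^{p-2}.
$$

The mean of $s$ vanishes at $\tau=0$. By dominated convergence, its derivative there is

$$
(p-2)(1-\delta)\,
\frac{\iint s\operatorname{sgn}(\delta s+\zeta)(1-|\delta s+\zeta|)^{p-3}\,ds\,d\zeta}{\iint(1-|\delta s+\zeta|)^{p-2}\,ds\,d\zeta},
$$

which tends to $(p-2)/2$ as $\delta\to0$. Since $\|m_G(t)\|\ge\tau+Es$, we obtain $A(K)\ge p/2$.

(iii) Let $k=\lfloor p/2\rfloor$, let $t=\tau\mathbf1$ with $0\le\tau\le\delta$, and let $X$ be uniform on

$$
C=\{|x_j-\delta x_p|\le1\ (j\le k),\ \ |x_j-x_p|\le\delta\ (k<j<p),\ \ |x_p|\le1+\delta\}.
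$$

Put $s=x_p-\tau$, and $\zeta_j=x_j-x_p$ for $k<j<p$. Given $X\in t+K$, the pair $(s,\zeta)$ ranges over the symmetric set

$$
\{|s|\le1,\ |\zeta_j|\le\delta,\ |s+\zeta_j|\le1\},
$$

which does not depend on $\tau$. Each $x_j$ with $j\le k$ ranges over an interval of length $2-|\delta x_p-\tau|$ with midpoint $(\delta x_p+\tau)/2$. Thus $(s,\zeta)$ has density proportional to

$$
\big(1-\tfrac12|\delta s-(1-\delta)\tau|\big)^k. \tag{4.2}
$$

Differentiate the conditional means at $\tau=0$, as in (ii), and let $\delta\to0$. The derivative for $s$ tends to $k/4$ and that for $\zeta_j$ tends to $0$. Hence the derivative for $x_j$ tends to $1/2$ if $j\le k$ and to $1+k/4$ if $j>k$.

Let $G_0$ be the average of the law of $X$ over all permutations of the coordinates. These laws give the same mass to $t+K$. Therefore $m_{G_0}(t)=\lambda t$, where

$$
\lim_{\delta\to0}\lim_{\tau\to0}\lambda=1-\frac{k}{2p}+\frac{k(p-k)}{4p}\ge\frac34+\frac{p^2-1}{16p}>\frac{p+8}{16}.\qquad\square
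$$

REMARK. The effect in (iii) is not confined to very small biases. Given $\alpha$, choose $a>0$ with $(1-e^{-2a})/(2a)>1-\alpha$. Set $\varepsilon=\tau=\delta=2a/k$ and let $p\to\infty$. Then (4.2) tends to $e^{-a(1-s)}$ and $G_0(t+K)\to(1-e^{-2a})/(2a)$. Each coordinate of $m_{G_0}(t)$ tends to $(\coth a-1/a)/2>0$.

Mix $G_0$ with a sufficiently wide uniform distribution, as in Lemma 2.1. The marginal densities are at most $1/2$, so contamination of proportion $\varepsilon=\tau$ can place the coordinatewise median at $t$. Thus rejected contamination of proportion $O(1/p)$ moves each coordinate of the median by $O(1/p)$, but moves each coordinate of the trimmed mean by an amount bounded away from $0$.

## 5. Metrics that embed in $L_1$

A norm is *of type $L_1$* if $\|x\|=\int|a\cdot x|\,d\nu(a)$ for some measure $\nu$. We will see that Kim's metric has this form. From now on, $c$ denotes an absolute constant that may change from line to line.

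**PROPOSITION 5.1.** (i) *Every norm of type $L_1$ on $\mathbb R^p$ has $A(K)\le c\sqrt p$.*

(ii) *For the $\ell_1$ norm and $p\ge3$, there is a permutation invariant $G_0\in\mathcal U$ such that $m_{G_0}(\tau\mathbf1)=\lambda(\tau)\tau\mathbf1$ and*

$$
\lim_{\tau\downarrow0}\lambda(\tau)>\max\big(1,\sqrt{p/8}\big).
$$

The upper bound rests on a variance inequality. The combination of Gaussian mixtures with the FKG inequality in its proof follows Eskenazis, Nayar and Tkocz (2018); see also Barthe and Klartag (2019). For a norm $\sum_{j\le n}|a_j\cdot x|$, their methods for product measures give a bound of order $n$. We need the dimension in place of $n$.

**LEMMA 5.1.** *Let the norm be of type $L_1$, let $X$ have density proportional to $e^{-\|x\|}$, and let $\|u\|_*=1$. Then, for every body $C$,*

$$
E\{(u\cdot X)^2\mid X\in C\}\le E(u\cdot X)^2\le3p.
$$

PROOF. By approximation, we may assume that $\|x\|=\sum_{j\le n}|a_j\cdot x|$ with all $a_j\neq0$. Recall that

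$$
e^{-|y|}=\int_0^\infty e^{-sy^2/2}\rho(s)\,ds,\qquad \rho(s)=(2\pi s^3)^{-1/2}e^{-1/(2s)}. \tag{5.1}
$$

Hence $X$ is a marginal of the pair $(X,S)$ with density proportional to

$$
\exp(-x^{\mathsf T}Qx/2)\prod_j\rho(s_j),\qquad Q=\sum_js_ja_ja_j^{\mathsf T}.
$$

Given $S$, the law of $X$ is $N(0,Q^{-1})$. Given $X$, the $S_j$ are independent. Differentiating (5.1) shows that $E(S_j\mid X)=1/|Y_j|$, where $Y_j=a_j\cdot X$.

Let $z=Q^{-1}u$ and $\sigma^2=E(u\cdot X)^2=E(u\cdot z)$. Since $u\cdot z=z^{\mathsf T}Qz$ and $u\cdot z\le\|z\|$,

$$
\sigma^2=\sum_jE\{S_j(a_j\cdot z)^2\},\qquad \sigma^2\le\sum_jE|a_j\cdot z|. \tag{5.2}
$$

Let $E_j$ denote expectation given all $S_i$ with $i\ne j$. Put $v_j=a_j^{\mathsf T}Q^{-1}a_j$, so that $E(Y_j^2\mid S)=v_j$ and $E(Y_j^4\mid S)=3v_j^2$. The vector $Q^{-1}a_j/v_j$ minimizes $x^{\mathsf T}Qx$ subject to $a_j\cdot x=1$, so it does not depend on $S_j$. Thus $a_j\cdot z=b_jv_j$ with $b_j$ free of $S_j$, and

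$$
E_j|a_j\cdot z|=|b_j|E_jY_j^2,\qquad
E_j\{S_j(a_j\cdot z)^2\}=\tfrac13b_j^2E_j(S_jY_j^4)=\tfrac13b_j^2E_j|Y_j|^3.
$$

From $(E_jY_j^2)^2\le E_j|Y_j|\,E_j|Y_j|^3$ we get

$$
E_j|a_j\cdot z|\le\big(3E_j\{S_j(a_j\cdot z)^2\}\,E_j|Y_j|\big)^{1/2}.
$$

Take expectations, sum over $j$, and apply the Cauchy–Schwarz inequality and (5.2). This gives $\sigma^2\le(3\sigma^2E\|X\|)^{1/2}$. The variable $\|X\|$ has the gamma distribution with mean $p$, so $\sigma^2\le3p$.

For the first inequality we use Anderson's (1955) theorem: if $N$ is centered normal, then $P(N+yw\in C)$ is even and nonincreasing in $|y|$ for every vector $w$. Regressing $X$ on $u\cdot X$ given $S$, we obtain

$$
E\{(u\cdot X)^21_C(X)\mid S\}\le(u^{\mathsf T}Q^{-1}u)\,P(X\in C\mid S). \tag{5.3}
$$

The first factor is nonincreasing in each $S_j$. The second is nondecreasing, again by Anderson's theorem.

The density of $S$ is proportional to $(\det Q)^{-1/2}\prod_j\rho(s_j)$. The mixed second derivatives of its logarithm are $(a_i^{\mathsf T}Q^{-1}a_j)^2/2\ge0$. Under such a density, coordinatewise nondecreasing functions are nonnegatively correlated [the FKG inequality; Karlin and Rinott (1980)]. The expectation of the right side of (5.3) is therefore at most $\sigma^2P(X\in C)$. □

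To pass from exponential weights to trimming, we need three standard facts.

**LEMMA 5.2.** *Let $Y$ have a log-concave density on $\mathbb R$.*

(a) *If $Y$ is symmetric with variance at most $\sigma^2$, then $E\exp\{|Y|/(c\sigma)\}\le2$.*

(b) *If an event $B$ has probability at least $1/e$, then $E|Y|\le cE(|Y|1_B)$.*

(c) *Suppose that $(R,Y)$ has a log-concave density on $\mathbb R^2$, and that the density of $R$ at $r_0$ is at least $1/e$ times its supremum. Then $E(|Y|\mid R=r_0)\le cE|Y|$.*

PROOF. A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is bounded by $ce^{-|x|/c}$; see Kim and Samworth (2016). This gives (a).

Let $Y$ have mean $\mu$ and variance $\sigma^2$. For some absolute $\eta>0$ we have $P\{|Y|\le\eta(|\mu|+\sigma)\}\le1/(2e)$. This follows from the density bound if $|\mu|\le6\sigma$ and from Chebyshev's inequality otherwise. It implies (b), and also $|\mu|+\sigma\le cE|Y|$.

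For (c), standardize $R$ and write $Y=\mu+bR+b'Y'$, where $(R,Y')$ has mean zero and identity covariance. Then $|\mu|+|b|+|b'|\le cE|Y|$. A density with variance $1$ has supremum at least $12^{-1/2}$, so the density of $R$ at $r_0$ is at least $12^{-1/2}/e$. The exponential bound now gives $|r_0|\le c$ and $E(|Y'|\mid R=r_0)\le c$. □

PROOF OF PROPOSITION 5.1. (i) Fix a body $C$, a point $t$ with $\tau=\|t\|>0$, and $u$ with $\|u\|_*=1$. Let $M_r=C\cap(t+rK)$ and $v(r)=\operatorname{vol}M_r$, and suppose that $v(1)>0$. We must show that

$$
\int_{M_1}u\cdot x\,dx\le c\sqrt p\,\tau\,v(1). \tag{5.4}
$$

By continuity there is an $h\in(0,1)$ with $v(1-h)=v(1)/e$. Let $(X,R)$ have the log-concave density proportional to $e^{-r/h}1\{x\in C,\ \|x-t\|\le r\}$. The density of $R$ is proportional to $v(r)e^{-r/h}$ and takes equal values at $1-h$ and $1$. Its maximum is therefore attained in $[1-h,1]$. Since $v$ is nondecreasing, this maximum is at most $e$ times the value at $1$. Given $R=1$, the vector $X$ is uniform on $M_1$.

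The density of $X$ is proportional to $e^{-\|x-t\|/h}1_C(x)$. It is at most $e^{2\tau/h}$ times the probability density proportional to $e^{-\|x\|/h}1_C(x)$. Under the latter, $u\cdot X$ is symmetric with variance at most $3ph^2$, by Lemma 5.1. Lemma 5.2(a) and Jensen's inequality give

$$
E|u\cdot X|\le c\sqrt p\,h(\log2+2\tau/h).
$$

By Lemma 5.2(c),

$$
I:=\int_{M_1}|u\cdot x|\,dx\le c\sqrt p\,(h+\tau)\,v(1). \tag{5.5}
$$

This proves (5.4) if $h\le4\tau$.

Suppose that $h>4\tau$, and consider the log-concave function

$$
\psi(r)=\int_{C\cap rK}(u\cdot x)_+\,dx=\frac12\int_{C\cap rK}|u\cdot x|\,dx.
$$

We have

$$
M_{1-h}\subset C\cap(1-h+\tau)K,\qquad C\cap(1-\tau)K\subset M_1\subset C\cap(1+\tau)K.
$$

The set $M_{1-h}$ has probability $1/e$ under the uniform law on $M_1$. Lemma 5.2(b) therefore gives $2\psi(1-\tau)\le I\le2c\,\psi(1-h+\tau)$, where we may take $c\ge1$. By log-concavity,

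$$
\frac{\psi(1+\tau)}{\psi(1-\tau)}\le c^{2\tau/(h-2\tau)}\le c^{4\tau/h}\le1+\frac{4c\tau}{h}.
$$

The integral of $u\cdot x$ over the symmetric set $C\cap(1-\tau)K$ vanishes. Hence

$$
\int_{M_1}u\cdot x\,dx\le\psi(1+\tau)-\psi(1-\tau)\le\frac{2c\tau}{h}\,I,
$$

and (5.4) follows from (5.5).

(ii) Let $k=\lceil p/2\rceil$, so that $2\le k<p$. Write $\sigma(x)=x_1+\dots+x_k$, and let $X$ be uniform on

$$
C=\Big\{\sum_{j\le k}|x_j|\le2,\ \ |x_j-\delta\sigma(x)|\le\delta^2\ (j>k)\Big\}.
$$

Let $t=\tau\mathbf1$. Write $(x_j-\tau)_{j\le k}=r\omega$ with $\|\omega\|_1=1$, put $s=\sum_j\omega_j$, and put $\zeta_j=x_j-\delta\sigma(x)$ for $j>k$. For small $\delta$ and $\tau$, the set $C\cap(t+K)$ is described by $|\zeta_j|\le\delta^2$ and $r\le r_*$, where $r_*$ is the root of

$$
r+\sum_{j>k}|\delta rs+\zeta_j-(1-k\delta)\tau|=1.
$$

Let $L_1,\dots,L_k$ be independent standard Laplace variables. Let $\omega=L/\|L\|_1$, and let $\zeta$ be uniform and independent of $L$. In these polar coordinates, the mean of $\sigma(X)$ given $X\in t+K$ is

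$$
k\tau+\frac{k}{k+1}\,\frac{E(s\,r_*^{k+1})}{E(r_*^k)}, \tag{5.6}
$$

which vanishes at $\tau=0$ by symmetry.

As a function of $\tau$, the root $r_*$ is piecewise linear, with slopes at most $2p$ in absolute value when $p\delta\le1/2$. At $\tau=0$ and for $s\ne0$, it tends to $1$ and its right derivative tends to $(p-k)\operatorname{sgn}s$ as $\delta\to0$. The right derivative of (5.6) at $0$ therefore tends to

$$
k+k(p-k)E|s|=k+(p-k)E|L_1+\dots+L_k|.
$$

Here we used that $\|L\|_1$ has mean $k$ and is independent of $\omega$. For $j>k$, the corresponding derivative for $x_j=\delta\sigma(x)+\zeta_j$ tends to $0$. Each $L_j$ is a scale mixture of normals, so concavity of the square root gives $E|L_1+\dots+L_k|\ge\sqrt k\,E|L_1|=\sqrt k$.

Let $G_0$ be the average of the law of $X$ over permutations of the coordinates. Then

$$
\lim_{\delta\to0}\lim_{\tau\downarrow0}\lambda(\tau)\ge\frac{k+(p-k)\sqrt k}{p}.
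$$

The right side exceeds $1$. It is also at least $\frac12+\frac{p-1}{2p}\sqrt{p/2}>\sqrt{p/8}$. A sufficiently small $\delta$ completes the proof. □

## 6. The affine equivariant estimator

Let $F$ have a finite mean, and let $X_1,\dots,X_p$ be independent with law $F$. The generalized median $\xi(F)$ of Oja (1983) minimizes

$$
D(\theta)=E|\det(X_1-\theta,\dots,X_p-\theta)|.
$$

Up to the factor $p!$, the population version of the distance in equation (6.2) of Kim (1992) is $\|x-\xi\|_F$, where

$$
\|x\|_F=E|\det(X_1-\xi,\dots,X_{p-1}-\xi,x)|. \tag{6.1}
$$

Let $T$ be the functional (2.1) with this median and this distance. It is the population version of Kim's estimator (6.3).

**PROPOSITION 6.1.** *Let $p\ge3$ and $0<\varepsilon<\alpha<1$.*

(i) *If $G\in\mathcal U$, $F$ has a finite mean and the contamination is rejected, then*

$$
\|T(F)\|_F\le c\sqrt p\,\|\xi(F)\|_F.
$$

(ii) *There are compactly supported $G\in\mathcal U$ and $H$ for which $\xi(F)$ is unique and nonzero, the contamination is rejected, and*

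$$
T(F)=\lambda\,\xi(F),\qquad\lambda>\max\big(1,\sqrt{p/8}\big).
$$

PROOF. (i) The determinant in (6.1) is linear in $x$, and $F$ has an absolutely continuous component. Thus (6.1) is a norm of type $L_1$, and Proposition 5.1(i) applies.

(ii) We use the contamination to select both the median and the metric. Let $K$ be the $\ell_1$ ball and take $G_0$ from Proposition 5.1(ii). Choose $\eta$ and then $\tau>0$ so small that

$$
3p\eta<2\big(\varepsilon/(2p)\big)^p \tag{6.2}
$$

and Lemma 2.1, with $t=\tau\mathbf1$, gives a permutation invariant $G$ with $m_G(t)=\lambda_1t$ and $\lambda_1>\max(1,\sqrt{p/8})$. Let $H$ be the law of $t+RU$, where $U$ is uniform on $\{\pm e_1,\dots,\pm e_p\}$. We let $R\to\infty$.

*The median.* Write $R^{1-p}D(t+y)=d_0(y)+d_1(y)$, where $d_0$ is the contribution of the event that all $p$ points come from $H$. Both functions are convex.

For fixed $U_1,\dots,U_p$, the function

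$$
y\mapsto|\det(RU_1-y,\dots,RU_p-y)|+|\det(-RU_1-y,\dots,-RU_p-y)|
$$

is even and convex, so it is least at $0$. Suppose that $i\ne j$ and that the $U$'s consist of $e_i$, $-e_i$ and the $e_l$ with $l\ne i,j$. Then each of the two terms equals $2R^{p-1}|y_j|$. Keeping one such tuple for each $j$, we obtain

$$
d_0(y)-d_0(0)\ge2\big(\varepsilon/(2p)\big)^p\|y\|_1. \tag{6.3}
$$

In $d_1$, the terms with two or more points from $G$ are $O(1/R)$ on bounded sets. Therefore, locally uniformly,

$$
d_1(y)\to p(1-\varepsilon)\varepsilon^{p-1}\pi_p\sum_j\int|x_j-\tau-y_j|\,dG(x).
$$

Here $\pi_p=(p-1)!/p^{p-1}\le1$ is the probability that $p-1$ copies of $U$ occupy all the axes except a given one. The limit is differentiable. By Lemma 2.1(c), its partial derivatives at $0$ are at most $2p\eta$ in absolute value.

Subgradients of convex functions converge to the gradient of a differentiable limit. Hence, for large $R$,

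$$
d_1(y)-d_1(0)\ge-3p\eta\|y\|_1\quad\text{for all }y.
$$

Together with (6.2) and (6.3), this shows that $t$ is the unique minimizer of $D$.

*The metric.* The same expansion in (6.1) gives

$$
R^{1-p}\|x\|_F\to\varepsilon^{p-1}\pi_p\|x\|_1
$$

uniformly on the unit sphere. By Lemma 2.1(a), the trimming region then converges to $t+K$. For large $R$ it contains no atom of $H$, and $T(F)\to m_G(t)=\lambda_1t$. Finally, $T(F)$ is a multiple of $\mathbf1$ by permutation invariance. A sufficiently large $R$ gives the assertion. □

REMARK. The defect can be removed without losing affine equivariance. Replace the unit ball of (6.1) by its inscribed ellipsoid of largest volume, or use the Mahalanobis distance of any nonsingular affine equivariant scatter functional. By Proposition 3.1, for $G\in\mathcal U$ and rejected contamination, the resulting trimmed mean is never more biased than the generalized median in the new metric.

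Proposition 6.1(ii) concerns the ratio of two biases, both of which are small in our example. Also, the distributions that give the growing lower bounds on $\Lambda$ are mixtures. We have not determined the order of $\Lambda$ when $G$ is required to be log-concave.

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

ARCONES, M. A. (1995). Asymptotic normality of multivariate trimmed means. *Statist. Probab. Lett.* **25** 43–53.

BARTHE, F. and KLARTAG, B. (2019). Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

BICKEL, P. J. (1965). On some robust estimates of location. *Ann. Math. Statist.* **36** 847–858.

CHAMBERS, C. P. and HEALY, P. J. (2012). Updating toward the signal. *Econom. Theory* **50** 765–786.

DHARMADHIKARI, S. and JOAG-DEV, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press, Boston.

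EATON, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

ESKENAZIS, A., NAYAR, P. and TKOCZ, T. (2018). Gaussian mixtures: Entropy and geometric inequalities. *Ann. Probab.* **46** 2908–2945.

FASHING, M. and TOMASI, C. (2005). Mean shift is a bound optimization. *IEEE Trans. Pattern Anal. Mach. Intell.* **27** 471–474.

KARLIN, S. and RINOTT, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* **10** 467–498.

KIM, A. K. H. and SAMWORTH, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

KIM, S.-J. (1992). The metrically trimmed mean as a robust estimator of location. *Ann. Statist.* **20** 1534–1547.

LOPUHAÄ, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

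LOPUHAÄ, H. P. and ROUSSEEUW, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

OJA, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1** 327–332.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.
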